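# Projection with Feedback: Sharp Moment Inequalities for Nonlinear Panel Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chesher, Rosen and Zhang (2026) remove fixed effects from short nonlinear panels by projection. Their general moment inequality results cover finitely many moment restrictions or a specified conditional distribution of the shocks, and no restriction may involve the fixed effects. This paper extends the characterization to sequential restrictions, which permit feedback and may condition on past shocks and on any part of the fixed effects. A backward recursion delivers inequalities free of the feedback process and of the distribution of the fixed effects. For Borel models whose restrictions are preserved by mixing, these inequalities imply every valid integrable moment inequality. Under further closedness, semicontinuity, tightness and uniform integrability conditions they characterize the identified set itself and give sharp bounds on average effects. Sharpness is proved for CES and interval-censored models with martingale difference shocks under first-moment conditions. It is also proved for dynamic binary and ordered models in which the shock distributions lie in a compact convex set of atomless laws and any effects conditioned upon have compact range. Covariates may be continuous.

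## 1 Introduction

Short panels with predetermined covariates involve two unknown distributions that are rarely of direct interest. One is the distribution of the fixed effects. The other is the feedback process, which describes how covariates respond to earlier shocks. In linear models differencing and lagged instruments dispose of both. In nonlinear models that device is seldom available.

Chesher, Rosen and Zhang (2026), henceforth CRZ, deal with fixed effects by projection. Write $Y$ for outcomes, $X$ for covariates, $U$ for shocks and $V$ for fixed effects. CRZ's Proposition 1 shows that, if no restriction involves $V$, all that matters is the set $\mathcal U(Y,X;f)$ of shocks compatible with the data for some value of $V$. Two general results turn this into moment inequalities. Their Proposition 2 treats finitely many unconditional moment restrictions and characterizes a superset of the identified set, its moment closure. Their Corollary 1 applies the inequality of Artstein (1983) to a given distribution of $U$ conditional on all of $X$.

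Feedback fits only partly into this scheme. Finitely many moments do not in general exhaust a conditional mean or independence restriction. And under feedback the distribution of $U$ given $X$ depends on the feedback process, which therefore remains in Artstein's inequality as an unknown function.

This paper removes that unknown too. The variables are listed in the order in which they enter the conditioning sets of the model. Starting from a nonnegative function $\psi(Y,X)$, they are eliminated in reverse order, unrestricted variables by minimization and restricted ones by least favorable averaging. The result is a number $\mathcal L\psi$ and an inequality $E[\psi(Y,X)]\ge\mathcal L\psi$. Projection is the first step of this recursion. The contributions are as follows.

1. If the model is Borel and its restrictions are preserved by mixing, the inequalities imply every valid integrable moment inequality, and no test has power against a structure that satisfies them (Theorem 1, Corollary 1). No continuity, closedness or dominating measure is needed. The resulting set is contained in CRZ's Artstein set and, when an integrable selection exists, in their moment closure. It can be a point when the moment closure is the whole parameter space.

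2. With closed level sets and semicontinuity, tightness and uniform integrability conditions, the inequalities characterize the identified set exactly. The recursion then also gives sharp bounds on bounded continuous average effects (Theorem 2).

3. Exactness is established, with feedback, in each of CRZ's four examples, whether or not the restrictions condition on fixed effects. The continuous outcome models use martingale difference shocks and first moments (Proposition 2). The discrete outcome models use compact convex sets of atomless shock laws, and a compact range for effects that are conditioned upon (Proposition 3).

4. With feedback and an unrestricted fixed effect, a two-period logit model with a binary covariate and nonzero slope needs infinitely many inequalities (Proposition 4). Under strict exogeneity four suffice.

The closest general result is due to Botosaru, Loh and Muris (2024, 2026), from whom the idea of separation in the space of observable distributions is taken. They characterize a total variation closure of the model. The advances here are the explicit recursion, its validity without domination, and the passage from a closure to the identified set.

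Section 2 gives the general results. Sections 3 and 4 treat continuous and discrete outcomes, and Section 4.2 discusses related work. Section 5 concludes. Proofs are in the Appendix.

## 2 The General Approach

### 2.1 Model and Notation

The observed variables are $W=(Y,X)$, with identified distribution $F$. Let $\omega$ list $W$ and all unobserved variables, each with values in a Polish space. Let $\mathcal R(f)$ be the set of values of $\omega$ allowed by the structural function $f$, for example by
$$Y_t\in f(Y^{t-1},X_t,V,U_t),\qquad t=1,\dots,T .$$
Superscripts denote histories.

Partition $\omega$ into ordered blocks $B_1,\dots,B_K$ and write $H_k=(B_1,\dots,B_k)$, with $H_0$ constant. For each history $h$ the model specifies a set $\Gamma_k(h)$ of probability distributions and requires
$$\operatorname{Law}(B_k\mid H_{k-1})\in\Gamma_k(H_{k-1})\quad\text{a.s.},\qquad k=1,\dots,K. \tag{1}$$
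A block is *free* if $\Gamma_k(h)$ always contains all distributions. The last block is free and holds the variables that no distributional restriction mentions. In the following examples restricted blocks are in square brackets.

| Restriction | Blocks |
|---|---|
| $U$ given $X$ has law $G_{U\mid X}$ (CRZ, Corollary 1) | $X,\ [U],\ (V,Y)$ |
| $E[Z_t(X)U_t]=0$ for all $t$ (CRZ, Proposition 2) | $[X,U],\ (V,Y)$ |
| $U$ independent of $X$ with unknown law, using $\Gamma_2=\{F_X\}$ | $U,\ [X],\ (V,Y)$ |
| Stationarity given $(V,X)$ (Manski, 1987) | $(V,X),\ [U],\ Y$ |
| Feedback, $V$ unrestricted | $X_1,[U_1],\dots,X_T,[U_T],\ (V,Y)$ |
| Feedback, restrictions conditional on $V$ | $(V,X_1),[U_1],\dots,X_T,[U_T],\ Y$ |

A *structure* is a pair $m=(f,\Gamma)$, and $\mathcal M$ is the set of structures under consideration.

**Restriction SR (Sequential Restrictions).** (i) The set $\mathcal R(f)$ and the graph of each $\Gamma_k$ are Borel. (ii) For each $k$ there is a Borel function $\kappa_k\ge0$ of $H_k$ with two properties at every $h$. Every member of $\Gamma_k(h)$ integrates $\kappa_k(h,\cdot)$. Every mixture of members of $\Gamma_k(h)$ that integrates $\kappa_k(h,\cdot)$ is a member. $\square$

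Mixtures are taken with respect to arbitrary probability measures. Part (ii) holds with $\kappa_k=0$ for free blocks, specified distributions, and quantile, stationarity and exchangeability restrictions. For finitely many moment restrictions, take $\kappa_k$ to be the sum of the absolute values of the moment functions.

A distribution $\pi$ of $\omega$ is *admissible* if it is carried by $\mathcal R(f)$ and satisfies (1). Let $\Pi(m)$ be the set of admissible distributions, and let $\pi_W$ be the law of $W$ under $\pi$.

**Definition 1.** The identified set is $\mathcal I=\{m\in\mathcal M:\ \pi_W=F\text{ for some }\pi\in\Pi(m)\}$.

Throughout, $\inf\emptyset=\infty$. For a signed measure $\sigma$, $\sigma^+$ is its positive part and $|\sigma|$ its variation measure.

### 2.2 Identification Analysis

#### 2.2.1 Removing Individual Effects and Feedback

Let $D$ collect the unobserved variables in $H_{K-1}$. Project $\mathcal R(f)$ onto the space of $(W,D)$, and let $\mathcal D(w)$ be the level set of this projection at $W=w$. When $D=U$ this is CRZ's set $\mathcal U(y,x;f)$.

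For a Borel function $c$ of $\omega$ with values in $[0,\infty]$, set $J_K=c$ on $\mathcal R(f)$ and $J_K=\infty$ elsewhere. Define
$$J_{k-1}(h)=\inf_{\nu\in\Gamma_k(h)}\int J_k(h,b)\,\nu(db),\qquad \mathcal L_mc=J_0. \tag{2}$$
At a free block this step is $\inf_bJ_k(h,b)$.

**Proposition 1.** *Let Restriction SR(i) hold.*

*(a) $m\in\mathcal I$ if and only if some distribution of $(W,D)$ has $W\sim F$, has $D\in\mathcal D(W)$ almost surely, and satisfies (1) for $k<K$.*

*(b) $\mathcal L_mc=\inf_{\pi\in\Pi(m)}E_\pi c$.*

Part (a) extends CRZ's Proposition 1, and part (b) is an application of dynamic programming.

To illustrate, suppose $U_t$ has distribution $G_t$ given $(X^t,U^{t-1})$. Let $\mathcal Y(u,v,x)$ be the set of outcomes allowed by $f$. Then
$$\mathcal L_m\psi=\inf_{x_1}\int\cdots\inf_{x_T}\int\ \inf_v\ \inf_{y\in\mathcal Y(u,v,x)}\psi(y,x)\ G_T(du_T)\cdots G_1(du_1). \tag{3}$$
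If the restriction also conditions on $V$, the only change is that $\inf_v$ moves to the far left. Neither expression involves a distribution for $V$ or a feedback process.

#### 2.2.2 Characterization via Moment Inequalities

Define
$$\mathcal I^*=\{m\in\mathcal M:\ E_F\,\psi(W)\ge\mathcal L_m\psi\ \text{ for all Borel }\psi\text{ with values in }[0,\infty]\}. \tag{4}$$
Proposition 1(b) gives $\mathcal I\subseteq\mathcal I^*$.

An *envelope* is a Borel function $e$ of $W$ with values in $[1,\infty]$ and $E_Fe<\infty$. A sequence $\pi_n\in\Pi(m)$ is *$e$-approximating* if each $E_{\pi_n}e$ is finite and $\int e\,d|\pi_{n,W}-F|\to0$.

**Theorem 1.** *Let Restriction SR hold. For every envelope $e$ and every Borel function $\tau\ge0$ of $\omega$,*
$$\sup_{0\le\psi\le e}\big\{\mathcal L_m(\tau+\psi)-E_F\psi\big\}=\inf_{\pi\in\Pi(m)}\Big\{E_\pi\tau+\int e\,d(\pi_W-F)^+\Big\}, \tag{5}$$
*where $\psi$ ranges over Borel functions of $W$. Moreover, $m\in\mathcal I^*$ if and only if an $e$-approximating sequence exists for every envelope $e$.*

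With $\tau=0$ and $e=1$, the largest violation of the inequalities equals the total variation distance from $F$ to the distributions that $m$ generates. Unbounded envelopes matter under mean restrictions, because an arbitrarily small contamination can move a mean anywhere.

For the comparison with CRZ, let $\mathcal Q=\{(Z_1u_1,\dots,Z_Tu_T):u\in\mathcal U(Y,X;f)\}$, and let $h(\mathcal Q,r)=\sup_{q\in\mathcal Q}r\cdot q$.

**Corollary 1.** *Let Restriction SR hold and let $m\in\mathcal I^*$.*

*(a) Let $\varphi(W)$ be universally measurable and $F$-integrable. If $E_\pi\varphi\ge0$ for every $\pi\in\Pi(m)$ that integrates $\varphi$, then $E_F\varphi\ge0$.*

*(b) Let $e$ be an envelope and $M>E_Fe$. Consider a test, based on a finite random sample, with level $\alpha$ over $\{\pi_W:\pi\in\Pi(m),\,E_\pi e\le M\}$. Its rejection probability under $F$ is at most $\alpha$.*

*(c) In the first row of the table, $P[\mathcal U(Y,X;f)\subseteq\mathcal S\mid X]\le G_{U\mid X}(\mathcal S\mid X)$ almost surely for each closed $\mathcal S$. In the second row, if $\mathcal Q$ has an integrable selection, then $E_F\,h(\mathcal Q,r)\ge0$ for all $r$.*

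The inequalities in (c) are those of CRZ's Corollary 1 and Proposition 2. So, under the conditions of (c), $\mathcal I^*$ is sharp whenever their sets are. It can also be much smaller.

**Example 1.** Let $Y_1=V^2/(1+V^4)+U_1$ and $Y_2=\theta+V+U_2$, with $V\in\mathbb R$ and $EU_1=EU_2=0$. Suppose that under $F$, $Y_1=0$ and $Y_2$ is integrable. The set $\mathcal Q$ is closed. Its support function is infinite if $r_2\ne0$ and nonnegative otherwise, so the moment closure is $\mathbb R$.

Now take $e=1+|y_2|$ when $y_1=0$ and $e=\infty$ otherwise. An admissible law that integrates $e$ has $Y_1=0$, hence $V=0$, hence $EY_2=\theta$. By Theorem 1, $\mathcal I^*=\mathcal I=\{E_FY_2\}$. The moments here conceal a support restriction, a phenomenon studied by Li (2026). The inequalities (4) detect it without any reformulation of the model. $\square$

#### 2.2.3 Sharpness

**Restriction CL (Closure).**

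(i) Each level set $\mathcal D(w)$ is closed.

(ii) For each $k<K$ there is a countable family $\mathcal C_k$ of real Borel functions of $H_k$ such that $\Gamma_k(h)$ comprises the laws under which every $g(h,\cdot)$, $g\in\mathcal C_k$, is integrable with nonpositive mean. Each $g$ is either continuous in its unobserved arguments, or bounded and lower semicontinuous in them.

(iii) There is an envelope $e$ such that, along every $e$-approximating sequence, $D$ is tight and each $g$ is uniformly integrable. $\square$

No continuity in observed variables is required, and the variables removed by projection need not be tight.

**Theorem 2.** *Let $m$ satisfy Restrictions SR and CL. Then $m\in\mathcal I$ if and only if $m\in\mathcal I^*$. In that case, for every Borel $\tau(W,D)\ge0$ that is lower semicontinuous in $D$,*
$$\min\{E_\pi\tau:\ \pi\in\Pi(m),\ \pi_W=F\}=\sup_{\psi\ge0,\ E_F\psi<\infty}\big\{\mathcal L_m(\tau+\psi)-E_F\psi\big\}. \tag{6}$$

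If $\tau$ is also bounded and continuous in $D$, applying (6) to $\sup\tau-\tau$ gives the sharp upper bound. When $D$ includes $V$, this covers average structural functions that are bounded and continuous in $V$.

Condition CL(i) cannot simply be dropped. Let $Y=U-V$ with $V>0$ and $U\sim N(\theta,1)$, and let $F=N(0,1)$. Then $\mathcal I=\{\theta>0\}$. The monotone function $u\mapsto\inf_{y<u}\psi(y)$ is at most $\psi(u)$ outside a countable set, so $\theta=0$ satisfies (4). By Corollary 1(a), no valid integrable moment inequality excludes it. The boundary of each level set has probability zero here, as CRZ's Restriction RCS requires. That restriction therefore does not replace closedness when outcomes are continuous. Their discrete outcome applications are unaffected.

## 3 Models with Continuous Outcomes

Consider
$$Y_t^*=\mu(X_t^*,S;\theta)+C+U_t,\qquad t=1,\dots,T,\quad T\ge2. \tag{7}$$
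Here $C\in\mathbb R$, $S$ lies in a compact metric space, and $\mu$ is continuous in $(x^*,s)$. Each component of $(Y^*,X^*)$ lies in a compact interval, possibly degenerate, whose endpoints are the observed variables $W$.

Let $A_1\subseteq\dots\subseteq A_T$ be nested lists of components of $(W,Y^*,X^*,S,C)$.

**Restriction SM (Sequential Means).** For every $t$, the distribution of $U_t$ given $(A_t,U^{t-1})$ has mean zero. There is an envelope $e$ with $|y_t^*-\mu(x_t^*,s;\theta)|\le e(w)$ for all $t$, all $s$, and all $(y^*,x^*)$ in the intervals given by $w$. $\square$

CRZ's CES model has no censoring and
$$\mu=\beta\log\big(\gamma x_{t1}^s+(1-\gamma)x_{t2}^s\big)^{1/s},\qquad s\in[-\infty,1].$$
A generalized mean lies between its arguments, so an envelope exists if log output and log inputs are integrable. Their censored linear model has $\mu=x_t^*\theta$, and integrable endpoints suffice.

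The choice $A_t=X^{*t}$ allows feedback and places no restriction on $(S,C)$. The choice $A_t=(X^{*t},S,C)$ gives sequential exogeneity conditional on the fixed effects. The blocks are $A_1,[U_1],A_2\setminus A_1,[U_2],\dots,[U_T]$, followed by the remaining variables.

**Proposition 2.** *In model (7) under Restriction SM, Restrictions SR and CL hold. Hence (4) characterizes the identified set for $\theta$, and (6) applies.*

A mean-zero law on $\mathbb R$ is a mixture of mean-zero laws with at most two support points. The step of (2) that removes $U_t$ is therefore
$$J_{k-1}(h)=\min\Big\{J_k(h,0),\ \inf_{a,b>0}\frac{bJ_k(h,-a)+aJ_k(h,b)}{a+b}\Big\}.$$
Thus no step of the recursion requires a search over an infinite-dimensional set of distributions.

## 4 Models with Discrete Outcomes

### 4.1 Dynamic Binary and Ordered Response

Fix thresholds $-\infty=\alpha_0<\alpha_1<\dots<\alpha_{\bar\jmath+1}=\infty$. Let $Y_t=j$ when $\alpha_j\le Y_t^*<\alpha_{j+1}$, where
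$$Y_t^*=a_t(X^t,Y^{t-1},U^{t-1},V_0)+b_t\cdot V_1+U_t. \tag{8}$$
The effect $V=(V_0,V_1)$ has a finitely valued part $V_0$. The $b_t$ are constant vectors, and $a_t$ is Borel and continuous in $U^{t-1}$.

CRZ's models with lagged outcomes are obtained with $V_1=C$ and with $V_0$ the unobserved initial outcome. Their model with a lagged latent index is obtained with $V_1=(C,Y_0^*)$ and $b_t=(\sum_{s\le t}\gamma^{t-s},\gamma^t)$.

**Restriction SD (Sequential Distributions).** Each $\mathsf G_t$ is a weakly compact convex set of atomless distributions on $\mathbb R$, and one of the following holds.

(a) For every $t$, $\operatorname{Law}(U_t\mid X^t,U^{t-1})\in\mathsf G_t$. The effect $V_1$ ranges over $\mathbb R^q$.

(b) For every $t$, $\operatorname{Law}(U_t\mid V,X^t,U^{t-1})\in\mathsf G_t$. Either $V_1$ ranges over a compact subset of $\mathbb R^q$, or $b_t=1$ and $V_1\in[-\infty,\infty]$, with infinite values producing the extreme categories. $\square$

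The set $\mathsf G_t$ may be a single logistic or normal law. It may also be nonparametric, for example all laws whose density relative to the logistic is at most a given constant. The member of $\mathsf G_t$ in force may then depend on the history in any way.

**Proposition 3.** *In model (8) under Restriction SD, the conclusions of Theorem 2 hold. If the $a_t$ are jointly continuous, countably many inequalities suffice in (4). Specifically, take any countable convergence-determining family of bounded continuous functions of $W$ that contains the constant 1. It is enough to use the nonnegative functions among its finite rational linear combinations.*

**Example 2.** Let $Y_t=1[X_t\beta+C+U_t\ge0]$ with $T=2$, $X_1=0$ and $X_2\in\{0,1\}$. Let the shocks be standard logistic and impose SD(a).

Outcomes $(0,0)$ and $(1,1)$ are feasible for all shocks. Outcome $(1,0)$ is feasible when $U_2<U_1-X_2\beta$, and $(0,1)$ under the opposite strict inequality. Let $z$ be the quantile rank of $U_1$. Given $z$ and $X_2=x$, the first of these events has probability
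$$k_x(z)=\frac{z}{z+(1-z)\exp(x\beta)} .$$
Write $\psi_x^{y}=\min\{\psi(y,x),\psi((0,0),x),\psi((1,1),x)\}$. By (3) and Proposition 3, $\beta$ is in the identified set if and only if, for all $\psi\in[0,1]^8$,
$$E_F\psi\ \ge\ \int_0^1\min_{x\in\{0,1\}}\big\{k_x(z)\,\psi_x^{(1,0)}+(1-k_x(z))\,\psi_x^{(0,1)}\big\}\,dz. \tag{9}$$
Under strict exogeneity the minimum stands outside the integral. The system then reduces to four Artstein inequalities, which bound the probabilities of $(1,0)$ and $(0,1)$ at each $x$. $\square$

No such reduction is possible with feedback.

**Proposition 4.** *In Example 2 let $\beta\ne0$ and $p\in(0,1)$. The set of distributions of $W$ generated by the model with $P[X_2=1]=p$ is not a polytope. Hence no finite collection of moment inequalities, conditional on $X$ or not, characterizes it. In particular, upper and lower bounds on the probabilities of all observable events do not.*

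### 4.2 Related Literature

The support function method is due to Beresteanu, Molchanov and Molinari (2011). For finitely many moments, Li (2026) shows that it delivers the moment closure. He also shows that in irreducible models this closure is statistically indistinguishable from the identified set. Corollary 1(b) gives indistinguishability for $\mathcal I^*$ without irreducibility and with infinitely many moments. Other dual characterizations include Lee (2025) for linear random coefficient panels, Khan and Tamer (2026) for strictly exogenous quantile panels, and Fankhauser and Peled (2026) for conditional moments with compactly supported interval data.

Among models that condition on fixed effects, Bonhomme (2012) constructs moment equalities. Bonhomme, Dano and Graham (2023) use linear programming in binary choice models with a binary predetermined covariate. Bei, Chesher and Rosen (2026) give sharp inequalities for binary response with a known shock distribution under strict exogeneity. Proposition 3 allows feedback, continuous covariates and nonparametric sets of shock laws together.

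The separation theorem of Botosaru, Loh and Muris (2024) assumes that the model's observable distributions share a dominating measure. This fails if a continuous covariate is a free block, since it may then be degenerate at any point. Botosaru, Loh and Muris (2026) provide computation and inference for finitely supported observables. They include a sequential stationarity restriction that differs from those of Sections 3 and 4.1.

When the shock law is known and $V$ is unrestricted, admissible laws are causal couplings. That case of Theorem 2 is a form of causal transport duality; see Backhoff, Beiglböck, Lin and Zalashko (2017) and Kršek and Pammer (2024).

Lemma 2 below is a quantitative version of a separation theorem of Mokobodzki, reported by Talagrand (1981). It is proved by a capacity argument of the kind he used and is not claimed as new. The dominated case goes back to Le Cam and Kraft (Kraft, 1955). Larsson, Ruf and Ramdas (2026) treat arbitrary hypotheses using finitely additive measures.

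## 5 Discussion and Concluding Remarks

Projection is the first step of an elimination that can be continued through the whole history of the panel. Continuing it removes the feedback process. It also brings in models that condition on fixed effects, which differ from CRZ's only in when the effects are eliminated.

Three limitations remain. Without Restriction CL the set $\mathcal I^*$ can exceed $\mathcal I$, although by Corollary 1 valid moment inequalities cannot close the gap. Restrictions that omit past shocks from the conditioning set, such as $E[U_t\mid X^t]=0$, are covered by Theorem 1 with the single restricted block $[X,U]$, but the recursion then does not split by period. Finally, the results concern identification. Computation in long panels and inference are left for future work.

## Appendix: Proofs

The following published results are used.

**(R1)** A function is lower semianalytic if its strict sublevel sets are analytic. Such functions are universally measurable. For nonnegative functions the property is preserved by integration against Borel kernels and by partial minimization over an analytic set, and the minimization admits universally measurable $\varepsilon$-minimizers. An analytic subset of a product has a universally measurable selection over its projection (Bertsekas and Shreve, 1978, Propositions 7.47–7.50).

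**(R2)** The conditional law $p_k(\cdot\mid\pi,h)$ of $B_k$ given $H_{k-1}=h$ under $\pi$ has a version jointly Borel in $(\pi,h)$ (ibid., Corollary 7.27.1). Hence $\Pi(m)$ is Borel under SR(i).

**(R3)** A standard Borel space is Borel isomorphic to a compact metric space. It also has a Polish topology, with the same Borel sets, that makes any given countable family of real Borel functions continuous (Kechris, 1995, Theorems 15.6 and 13.11).

**(R4)** Let laws $\gamma_n$ of $(W,D)$ have common $W$-marginal $F$ and tight $D$-marginals. Then there are a subsequence and a law $\gamma$ with $W$-marginal $F$ such that $\int g\,d\gamma\le\liminf\int g\,d\gamma_n$ for every bounded Borel $g$ that is lower semicontinuous in $D$ (Balder, 2000, Section 4).

**Proof of Proposition 1.** (a) Necessity follows by taking marginals. For sufficiency, use (R1) to select the remaining variables as a function of $(W,D)$ so that $\omega\in\mathcal R(f)$. They belong to the last block, which is free.

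(b) By (R1) each $J_k$ is lower semianalytic. For admissible $\pi$, (1) and (2) give $J_{k-1}(H_{k-1})\le E_\pi[J_k(H_k)\mid H_{k-1}]$. Therefore
$$J_k(H_k)\le E_\pi[c\mid H_k]\quad\text{a.s.}, \tag{10}$$
and in particular $J_0\le E_\pi c$.

Conversely, for $\varepsilon>0$, (R1) supplies universally measurable kernels $q_k$ such that, whenever $J_{k-1}(h)<\infty$,
$$q_k(\cdot\mid h)\in\Gamma_k(h),\qquad \int J_k(h,b)\,q_k(db\mid h)\le J_{k-1}(h)+\varepsilon/K. \tag{11}$$
Start from a history $h$ with $J_k(h)<\infty$ and draw the later blocks from these kernels. Each later $J_j$ has expectation at most $J_k(h)+\varepsilon$ and so is finite almost surely. The path thus obeys the remaining restrictions, ends in $\mathcal R(f)$, and has expected cost $c$ at most $J_k(h)+\varepsilon$. Taking $k=0$ proves (b). ∎

**Lemma 1.** *Let Restriction SR hold. Let $\bar\pi=\int\pi\,\rho(d\pi)$ for a probability $\rho$ on $\Pi(m)$, and let $c\ge0$ be Borel with $E_{\bar\pi}c<\infty$. Then there are $\pi_n\in\Pi(m)$ and measures $\sigma_n$ with $\pi_n\le\bar\pi+\sigma_n$ and $\int c\,d\sigma_n\to0$. If every $\kappa_k=0$, then $\bar\pi\in\Pi(m)$.*

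**Proof.** Draw $\lambda\sim\rho$ and then $\omega\sim\lambda$. Let $N_n$ be the first $k$ for which
$$\int\kappa_k(H_{k-1},b)\,p_k(db\mid\lambda,H_{k-1})>n,$$
with $N_n=\infty$ if there is none. These integrals are finite almost surely, so $P[N_n<\infty]\to0$.

On $\{N_n=k\}$ redraw blocks $k,\dots,K$ using the kernels (11) for $c$ with $\varepsilon=1$. This is possible because (10) gives $J_{k-1}(H_{k-1})\le E[c\mid\lambda,H_{k-1}]<\infty$ almost surely. Let $\omega'$ be the resulting path and $\pi_n$ its law. Then $\omega'\in\mathcal R(f)$ almost surely.

The two paths agree before block $N_n$, so the event $\{N_n\le k\}$ is determined by $(\lambda,H'_{k-1})$. Given these variables, $B'_k$ has law $q_k$ on that event and law $p_k$ off it. Given only $H'_{k-1}=h$, its law is therefore a mixture of members of $\Gamma_k(h)$. Each of these members either has $\kappa_k$-integral at most $n$ or equals the single law $q_k(\cdot\mid h)$. The mixture integrates $\kappa_k(h,\cdot)$, so it belongs to $\Gamma_k(h)$. Hence $\pi_n\in\Pi(m)$.

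Put $\sigma_n=P[\omega'\in\cdot\,,\ N_n<\infty]$. Then $\pi_n\le\bar\pi+\sigma_n$. By (10) and (11),
$$\int c\,d\sigma_n\le E\big[(c(\omega)+1)\,1\{N_n<\infty\}\big]\to0 .$$
If every $\kappa_k=0$, no block is redrawn and $\pi_n=\bar\pi$. ∎

**Lemma 2.** *Let $\mathsf E$ and $\Lambda\neq\emptyset$ be standard Borel spaces. Let $\eta$ and $\eta_\lambda$, $\lambda\in\Lambda$, be finite measures on $\mathsf E$, with $\lambda\mapsto\eta_\lambda$ Borel. Write $\eta\phi=\int\phi\,d\eta$. Then*
$$\sup_{0\le\phi\le1}\ \inf_{\lambda}\,(\eta_\lambda\phi-\eta\phi)=\inf_\rho\,(\eta_\rho-\eta)^+(\mathsf E),$$
*where $\phi$ is Borel and $\rho$ ranges over probabilities for which $\eta_\rho=\int\eta_\lambda\,\rho(d\lambda)$ is finite.*

**Proof.** The inequality $\le$ follows by averaging over $\rho$. For the converse define, for $A\subseteq\Lambda$,
$$I(A)=\sup_{0\le\phi\le1}\inf_{\lambda\in A}(\eta_\lambda\phi-\eta\phi).$$

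*Step 1: if $A_n\uparrow A$ then $I(A_n)\downarrow I(A)$.* Monotonicity is clear. Let $b<\lim I(A_n)$, and choose $\phi_n$ with $\eta_\lambda\phi_n\ge b+\eta\phi_n$ on $A_n$. By weak compactness in $L^2(\eta)$ and Mazur's lemma, there are finite convex combinations $\tilde\phi_n$ of $\{\phi_j:j\ge n\}$ that converge $\eta$-almost everywhere. Set $\phi=\limsup\tilde\phi_n$ at every point. Each $\lambda\in A$ satisfies $\eta_\lambda\tilde\phi_n\ge b+\eta\tilde\phi_n$ for large $n$. The reverse Fatou lemma gives $\eta_\lambda\phi\ge b+\eta\phi$. So $I(A)\ge b$.

*Step 2: reduction to a compact set.* By (R3), take $\mathsf E$ to be compact metric. Give $\Lambda$ a complete separable metric under which $\lambda\mapsto\eta_\lambda g$ is continuous for $g=1$ and for a countable dense set of continuous $g$. It is then continuous for every continuous $g$.

Fix $a>I(\Lambda)$ and put $\Lambda_0=\Lambda$. Cover $\Lambda$ by countably many closed balls of radius $1/n$. By Step 1, intersecting $\Lambda_{n-1}$ with a large enough finite union of these balls gives a closed set $\Lambda_n$ with $I(\Lambda_n)<a$. Each $\Lambda_n$ is nonempty, and any sequence $\lambda_n\in\Lambda_n$ has a Cauchy subsequence. Its limit lies in the compact set $\Lambda_\infty=\bigcap_n\Lambda_n$.

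For continuous $g$ with $0\le g\le1$, choose $\lambda_n\in\Lambda_n$ with $\eta_{\lambda_n}g-\eta g<a$. Passing to a limit gives $\lambda\in\Lambda_\infty$ with $\eta_\lambda g-\eta g\le a$.

*Step 3: minimax.* The probabilities on $\Lambda_\infty$ form a compact convex set, and $\eta_\rho g-\eta g$ is affine and continuous in each of $\rho$ and $g$. The minimax theorem (Sion, 1958) gives a single $\rho$ with $\eta_\rho g-\eta g\le a$ for all such $g$. The measure $\eta_\rho$ is finite by compactness. By regularity, $(\eta_\rho-\eta)^+(\mathsf E)\le a$. ∎

**Proof of Theorem 1.** For $0\le\psi\le e$ and admissible $\pi$, Proposition 1 gives
$$\mathcal L_m(\tau+\psi)\le E_\pi\tau+E_\pi\psi\le E_\pi\tau+E_F\psi+\int e\,d(\pi_W-F)^+ .$$
This proves $\le$ in (5).

For the converse, let $\delta$ be the right side of (5), and let $\Lambda=\{\pi\in\Pi(m):E_\pi(\tau+e)<\infty\}$, a Borel set. If $\Lambda$ is empty, $\psi=e$ makes the left side infinite. Otherwise let $\mathsf E$ be $\{e<\infty\}$ with one point added. Let $\eta=e\,dF$. Let $\eta_\pi$ be $e\,d\pi_W$ together with mass $E_\pi\tau$ at the added point.

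For $\rho$ as in Lemma 2, with mixture $\bar\pi$,
$$(\eta_\rho-\eta)^+(\mathsf E)=E_{\bar\pi}\tau+\int e\,d(\bar\pi_W-F)^+ .$$
Apply Lemma 1 with $c=\tau+e$. The objective on the right of (5), evaluated at $\pi_n$, exceeds this quantity by at most $\int c\,d\sigma_n$. So the quantity is at least $\delta$.

By Lemma 2, for each $a<\delta$ there is $\phi$ with $\eta_\pi\phi\ge a+\eta\phi$ for all $\pi\in\Lambda$. For $\varepsilon\in(0,1)$ put $\psi=((1-\varepsilon)\phi+\varepsilon)e$, with $\psi=\infty$ where $e=\infty$. For $\pi\in\Lambda$,
$$E_\pi(\tau+\psi)\ge\eta_\pi\phi\ge a+E_F\psi-\varepsilon E_Fe .$$
For admissible $\pi\notin\Lambda$ the left side is infinite, because $\psi\ge\varepsilon e$. Proposition 1(b) gives $\mathcal L_m(\tau+\psi)-E_F\psi\ge a-\varepsilon E_Fe$. Letting $\varepsilon\downarrow0$ and $a\uparrow\delta$ proves (5).

If $m\in\mathcal I^*$, then (5) with $\tau=0$ gives admissible $\pi_n$ for which $\int e\,d(\pi_{n,W}-F)^+$ is finite and tends to zero. The measure $(F-\pi_{n,W})^+$ is bounded above by $F$, and its mass equals that of $(\pi_{n,W}-F)^+$, which vanishes. Since $e$ is $F$-integrable, its $e$-integral vanishes too. So the sequence is $e$-approximating.

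Conversely, if $E_F\psi<\infty$, a $(1+\psi)$-approximating sequence gives $\mathcal L_m\psi\le E_{\pi_n}\psi\to E_F\psi$. If $E_F\psi=\infty$ the inequality is trivial. ∎

**Proof of Corollary 1.** (a) Choose a Borel $F$-null set off which $\varphi$ is Borel. Let $e=\infty$ on it and $e=1+|\varphi|$ elsewhere. Along an $e$-approximating sequence, $0\le E_{\pi_n}\varphi\to E_F\varphi$.

(b) Along an $e$-approximating sequence, eventually $E_{\pi_n}e\le M$. The law of the sample converges in total variation to its law under $F$, so the rejection probabilities converge.

(c) For Borel $A$ apply (a) to
$$1[X\in A]\,\big(G_{U\mid X}(\mathcal S\mid X)-1[\mathcal U(Y,X;f)\subseteq\mathcal S]\big).$$
This function is bounded, and it is universally measurable because the containment event has an analytic complement. Its mean is nonnegative under admissible laws because $U\in\mathcal U(Y,X;f)$.

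Similarly, $h(\mathcal Q,r)$ has analytic strict superlevel sets. Under an admissible law it dominates the mean-zero variable $r\cdot(Z_1U_1,\dots,Z_TU_T)$. An integrable selection makes its negative part $F$-integrable. So either its $F$-mean is $+\infty$ or (a) applies. ∎

**Proof of Theorem 2.** Let $a$ be the right side of (6). By Proposition 1(b), every admissible $\pi$ with $\pi_W=F$ has $E_\pi\tau\ge a$. It suffices to show that, if $a<\infty$, some such $\pi$ has $E_\pi\tau\le a$. The case $\tau=0$ then shows that $m\in\mathcal I^*$ implies $m\in\mathcal I$.

Take $e$ from CL(iii). Applying (5) with envelope $ne$ gives admissible $\pi_n$ with
$$E_{\pi_n}\tau+n\int e\,d(\pi_{n,W}-F)^+\le a+1/n .$$
As in the proof of Theorem 1, this sequence is $e$-approximating.

Let $\gamma_n$ be the law of $(W,D)$ under $\pi_n$. Replace its $W$-marginal by $F$, keeping a version of the conditional law of $D$. This changes $\gamma_n$ by a vanishing amount in total variation and preserves tightness. By (R4), along a subsequence there is a law $\gamma$ with $W$-marginal $F$ such that
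$$\int g\,d\gamma\le\liminf\int g\,d\gamma_n \tag{12}$$
for bounded Borel $g$ that are lower semicontinuous in $D$. By truncation, (12) also holds for nonnegative unbounded such $g$. In particular $\int\tau\,d\gamma\le a$.

*Support.* Let $g_0(w,d)=\min\{1,\operatorname{dist}(d,\mathcal D(w))\}$. It is Lipschitz in $d$ and, by (R1), universally measurable in $w$. Choose a Borel $F$-null set off which $g_0(\cdot,d)$ is Borel for a countable dense set of $d$, and reset $g_0$ to zero on that null set. Then $g_0$ is jointly Borel and $\int g_0\,d\gamma_n=0$. By (12) and CL(i), $D\in\mathcal D(W)$ almost surely under $\gamma$.

*Restrictions.* Let $g\in\mathcal C_k$. It is $\gamma$-integrable, either because it is bounded or by (12) applied to $|g|$. Let $\chi\ge0$ be a bounded continuous function of $H_{k-1}$, and let $g^j$ be $g$ truncated to $[-j,j]$. Since $\int\chi g\,d\gamma_n\le0$, (12) gives
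$$\int\chi g^j\,d\gamma\le\|\chi\|_\infty\sup_n\int|g|\,1[|g|>j]\,d\gamma_n .$$
Letting $j\to\infty$ and using uniform integrability yields $\int\chi g\,d\gamma\le0$. As $\chi$ is arbitrary, $E_\gamma[g\mid H_{k-1}]\le0$ almost surely. The family $\mathcal C_k$ is countable, so (1) holds for $k<K$.

The proof of Proposition 1(a) now extends $\gamma$ to an admissible law. ∎

**Proof of Proposition 2.** Restrictions SR and CL(ii) hold with $\kappa=|u_t|$ and $g=\pm u_t$ at the restricted blocks, and with empty families at free blocks.

Fix $w$. The slice of $\mathcal R(f)$ at $w$ is closed. On it $(y^*,x^*,s)$ lies in a compact set, and the value of $C$ is bounded when $u$ is. Its projection onto any list of coordinates containing $u$ is therefore closed. This is CL(i).

On $\mathcal R(f)$, $|U_t+C|\le e(W)$, so $|U_t-U_1|\le2e(W)$. Along an $e$-approximating sequence $e(W)$ is uniformly integrable. The restriction for $t=2$ gives
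$$U_1=-E_{\pi_n}[U_2-U_1\mid A_2,U_1].$$
Conditional expectations of a uniformly integrable family are uniformly integrable. So $U_1$ is uniformly integrable, and hence so are every $U_t$ and $C$. The variables $(Y^*,X^*)$ are tight because the interval endpoints are, and $S$ has compact range. This is CL(iii). ∎

**Proof of Proposition 3.** Let $m'$ be the structure obtained by allowing $Y_t=j$ whenever $\alpha_j\le Y_t^*\le\alpha_{j+1}$.

*The structure $m'$ satisfies SR and CL.* By separation and the Lindelöf property, the closed convex set $\mathsf G_t$ is defined by countably many inequalities $\int g\,d\nu\le0$ with $g$ bounded and continuous. This gives CL(ii), and SR with $\kappa=0$. The marginal law of $U_t$ lies in the tight set $\mathsf G_t$, and in case (b) $V$ has compact range. So CL(iii) holds with $e=1$.

In case (b), CL(i) follows from continuity of the index in $(V,U)$. In case (a), fix $(y,v_0)$ and put $z_t=a_t(x^t,y^{t-1},u^{t-1},v_0)+u_t$. Some $v_1$ satisfies the weak inequalities exactly when $z$ belongs to
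$$P_y=\{z\in\mathbb R^T:\alpha_{y_t}\le z_t\le\alpha_{y_t+1}\text{ for all }t\}+\{(b_t\cdot v_1)_{t\le T}:v_1\in\mathbb R^q\}.$$
This set is a polyhedron. So $\mathcal D(w)$ is a finite union of continuous preimages of $P_y$, and is closed.

*The structures $m$ and $m'$ generate the same laws of $(W,D)$.* Clearly $\Pi(m)\subseteq\Pi(m')$. Take a law in $\Pi(m')$.

In case (b), a tie with a finite threshold requires $U_t$ to equal one of finitely many functions of $(V,X^t,U^{t-1})$. This has probability zero, so the law is in $\Pi(m)$.

In case (a), the interior of $P_y$ is the sum of the open box and the subspace. There the inequalities can be satisfied strictly. The boundary of $P_y$ lies in finitely many hyperplanes. For any one of them, let $t$ be the last coordinate with a nonzero coefficient. For fixed $(y,v_0)$, membership of the hyperplane determines $U_t$ as a function of $(X^t,U^{t-1})$, which has probability zero. Thus $V$ can be reselected, by (R1), so that the original inequalities hold almost surely.

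By Proposition 1(b), $\mathcal L_m$ and $\mathcal L_{m'}$ agree on functions of $(W,D)$. Theorem 2 for $m'$ therefore transfers to $m$.

*Countably many inequalities suffice.* Let the $a_t$ be jointly continuous, and let $\mathcal P=\{\pi_W:\pi\in\Pi(m')\}$. This set is convex by Lemma 1. It is also weakly closed. Indeed, if $\pi_{n,W}$ converges weakly, the laws of $(W,D)$ are tight. Any limit point is carried by the projection of the support set of $m'$, which is now jointly closed. It also satisfies the inequalities $E[\chi g]\le0$, whose integrands are bounded and continuous. So Proposition 1(a) applies.

Suppose $F\notin\mathcal P$. For some finite part of the convergence-determining family, the vector of $F$-means is at positive distance from the bounded convex set of mean vectors of $\mathcal P$. Otherwise a sequence in $\mathcal P$ would converge weakly to $F$. Strict separation can then be achieved with rational coefficients. Adding a rational constant gives a nonnegative $\psi$ with $E_F\psi<\mathcal L_m\psi$. ∎

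**Proof of Proposition 4.** Intersect the set in question with the hyperplane $P[Y_1=Y_2]=0$. If the set were a polytope, this section would be one too.

Let $s(z)$ be the probability that $X_2=1$ given the rank $z$ of $U_1$. Any Borel $s$ with $0\le s\le1$ and $\int_0^1s=p$ is allowed. On the section, $Y=(1,0)$ almost surely exactly when $U_2<U_1-X_2\beta$. The section is therefore affinely equivalent to the planar set
$$\Big\{\Big(\int_0^1(1-s)k_0,\ \int_0^1sk_1\Big):\ 0\le s\le1,\ \int_0^1s=p\Big\}.$$

Maximizing a linear function with coefficients $(r_0,r_1)\ne0$ over this set amounts to maximizing $\int s\,(r_1k_1-r_0k_0)$. Since $k_0(z)=z$ and $k_1$ is not affine, $r_1k_1-r_0k_0$ is a nonconstant rational function, and its level sets are finite. The maximizer is thus unique up to null sets: it is the indicator of the upper level set of measure $p$. It does strictly better than $s\equiv p$.

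So the planar set has more than one point, and every nonzero linear function has a unique maximizer on it. A planar polytope with more than one point has an edge, on which some nonzero linear function is constant and maximal. Hence the set is not a polytope.

With $p$ fixed, each moment inequality, conditional on $X$ or not, is linear in the distribution of $W$. There are also only finitely many observable events. The remaining claims follow. ∎
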